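# How many poll directions does decentralized direct search need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct search minimizes a smooth strongly convex function of $n$ variables with any positive spanning set, so $n+1$ poll directions are enough. In the decentralized method DDS-F of Bergou, Diouane, Kungurtsev and Royer, each agent polls its own function and averages with its neighbors. This method performs well in experiments, but it is only known to reach consensus.

We ask how many directions DDS-F needs to find a minimizer shared by all agents, when the local condition numbers are at most $Q$. For a fixed poll set and deterministic comparison-based polling, the answer is $\big((Q+1)/(2\sqrt Q)\big)^{n+o(n)}$. If the directions are tried in random order, $O(nQ)$ of them suffice and $\Omega(n\sqrt Q)$ are needed. Two directions redrawn at every iteration suffice for all smooth convex functions with a common minimizer. We also find the exact critical condition numbers of the coordinate directions.

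## 1 Introduction

Direct-search methods compare function values along a set of poll directions and accept a direction that gives sufficient decrease. Their classical convergence theory holds for every positive spanning set, and for every way of choosing among the successful directions [13]. Random directions improve the evaluation complexity by a factor of order $n$ [3, 10], although they can also cause failure under unsuitable parameters [11].

Bergou, Diouane, Kungurtsev and Royer [2] brought direct search to networks of agents that minimize a sum of local functions. The best method overall in their benchmark is DDS-F, in which each agent accepts steps according to its own function. They prove that it reaches consensus. They also give a two-agent example in which the accepted directions cancel, although the two functions have a common minimizer. That example relies on an unfavorable choice of directions, so one may hope to exclude it with a richer poll set or a better polling rule.

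Related phenomena are known for compressed gradients. With a single gradient, a quantization set ensures convergence exactly when its cosine measure is positive [15]. With several agents, Beznosikov et al. [4] showed that keeping only the largest coordinate of each gradient can cause divergence on quadratics with a common minimizer. This is the closest negative result to ours, and it concerns a particular set of directions. Covering bounds on the size of quantizers [1, 8] start from a requirement on each compressed vector, whereas we require only convergence. Iterative local voting [9] aggregates similar local moves, with convergence proofs for special families of functions. Exponential gaps between deterministic and randomized methods are known for the query complexity of nonsmooth nonconvex optimization [7, 12]. Our hard instances are strongly convex quadratics.

In this paper, we determine the cost of excluding such cancellations. Let $p(n,Q)$ be the smallest size of a fixed poll set with which some deterministic comparison rule makes DDS-F find a common minimizer, whenever the local condition numbers are at most $Q$. Our main result gives
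$$\lim_{n\to\infty}p(n,Q)^{1/n}=\frac{Q+1}{2\sqrt Q}.$$
Thus exponentially many directions are needed for every $Q>1$. The lower bound combines topological degree with spherical isoperimetry, and assumes no symmetry of the poll set. We then show that trying the directions in random order makes the required number linear in $n$.

Our constructions for fixed poll sets also apply when the local minimizers differ, with a limiting error proportional to their spread. To our knowledge, these are the first optimality guarantees for DDS-F.

Section 2 recalls the method and our tools, and Section 3 defines the polling rules. Section 4 proves the bounds on the number of directions. Section 5 treats the coordinate directions used in the experiments of [2], and Section 6 concludes.

**Notations.** Throughout, $n\ge2$ and $Q>1$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathbb S$ for the unit sphere of $\mathbb R^n$, and $\sigma$ for the uniform probability measure on $\mathbb S$. The angle between two vectors is $\angle(\cdot,\cdot)$, and $t_+=\max\{t,0\}$. Expectation given the history before iteration $k$ is denoted by $\mathbb E_k$. We define $\theta\in(0,\pi/2)$ and $\beta$ by
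$$\sin\theta=\frac{Q-1}{Q+1},\qquad \beta=\frac1{\cos\theta}=\frac{Q+1}{2\sqrt Q}.$$
Note that $\tan\theta\le\sqrt Q/2\le\beta\le\sqrt Q$.

## 2 Background on decentralized direct search

A network of $m$ agents seeks a minimizer $x^*$ of $\sum_{i=1}^m f_i$ over $\mathbb R^n$. Agent $i$ can evaluate only $f_i$. The following assumption is used everywhere except in Section 4.4.

**Assumption 2.1.** Each $f_i$ is $\mu_i$-strongly convex and has an $L_i$-Lipschitz gradient, with $L_i\le Q\mu_i$. Its minimizer is denoted by $x_i^*$.

### 2.1 The DDS-F iteration

Let $D\subset\mathbb S$ be a finite set. In a *poll* of $f$ at $x$ with stepsize $\alpha$, a direction $d\in D$ is *successful* if
$$f(x+\alpha d)\le f(x)-\rho(\alpha),$$
where $\rho$ is a forcing function. In DDS-F, all agents start at the same point. At iteration $k$, agent $i$ polls $f_i$ at $x_i^{(k)}$ with stepsize $\alpha_i^{(k)}$. It selects a successful direction $d_i^{(k)}$, or sets $d_i^{(k)}=0$ if there is none. Then
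$$x_i^{(k+1)}=\sum_{j=1}^m w_{ij}x_j^{(k)}+\alpha_i^{(k)}d_i^{(k)}.\tag{1}$$

**Assumption 2.2.** The parameters satisfy the following conditions.

1. The matrix $W=[w_{ij}]$ is symmetric, $W\mathbf 1=\mathbf 1$, and $\zeta:=\|W-\frac1m\mathbf 1\mathbf 1^{\mathrm T}\|<1$.
2. The ratio $\rho(\alpha)/\alpha$ is positive, nondecreasing, and tends to $0$ as $\alpha\to0$.
3. Each $\alpha_i^{(k)}$ is determined before iteration $k$. It lies between positive deterministic bounds $\alpha_{\min}^{(k)}$ and $\alpha_{\max}^{(k)}$, with $\sum_k\alpha_{\min}^{(k)}=\infty$ and $\sum_k(\alpha_{\max}^{(k)})^2<\infty$.

This assumption is in force throughout. It follows from those of [2], which also allow the stepsizes to differ between agents. We need the following form of the usual consensus estimate [2, 20].

**Lemma 2.1.** The average $\bar x^{(k)}=\frac1m\sum_i x_i^{(k)}$ satisfies
$$\bar x^{(k+1)}=\bar x^{(k)}+\frac1m\sum_i\alpha_i^{(k)}d_i^{(k)},\qquad \|x_i^{(k)}-\bar x^{(k)}\|\le\varepsilon_k:=\sqrt m\sum_{l<k}\zeta^{k-1-l}\alpha_{\max}^{(l)}.$$
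Moreover, $\sum_k\varepsilon_k^2<\infty$.

**Proof.** Averaging (1) gives the identity. Let $X^{(k)}$ be the matrix with rows $x_i^{(k)}-\bar x^{(k)}$. Then $X^{(0)}=0$ and, in the Frobenius norm, $\|X^{(k+1)}\|_F\le\zeta\|X^{(k)}\|_F+\sqrt m\,\alpha_{\max}^{(k)}$. Finally, the convolution of a summable sequence with a square summable one is square summable. ∎

### 2.2 Condition numbers and angles

The next lemma is the classical Kantorovich inequality together with its converse.

**Lemma 2.2.**

(i) Under Assumption 2.1, $\angle(-\nabla f_i(x),\,x_i^*-x)\le\theta$ for all $x\ne x_i^*$.

(ii) If $y,v\in\mathbb S$ and $\angle(y,v)\le\theta$, then $Hy=v$ for some symmetric positive definite $H$ with condition number at most $Q$.

**Proof.** Let $g=\nabla f_i(x)$ and $w=x-x_i^*$. By [16, Theorem 2.1.12],
$$g^{\mathrm T}w\ge\frac{\mu_iL_i\|w\|^2+\|g\|^2}{\mu_i+L_i}\ge\frac{2\sqrt{\mu_iL_i}}{\mu_i+L_i}\|g\|\|w\|\ge\cos\theta\,\|g\|\|w\|.$$
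For (ii), write $v=y\cos\psi+y'\sin\psi$, with $y,y'$ orthonormal and $0\le\psi\le\theta$. In the basis $(y,y')$, take
$$H=\begin{bmatrix}\cos\psi&\sin\psi\\ \sin\psi&(1+\sin^2\psi)/\cos\psi\end{bmatrix},$$
and extend by the identity on the orthogonal complement. The extreme eigenvalues are $(1\pm\sin\psi)/\cos\psi$, and their ratio is at most $Q$. ∎

### 2.3 Standard tools

Let $\operatorname{cap}(\psi)=\int_0^\psi\sin^{n-2}t\,dt\big/\int_0^\pi\sin^{n-2}t\,dt$ be the measure of a spherical cap of angular radius $\psi$. For $0<\psi\le\pi/2$,
$$\frac{\sin^{n-1}\psi}{\pi(n-1)}\le\operatorname{cap}(\psi)\le\frac12\sin^{n-1}\psi.\tag{2}$$
For the lower bound, insert a factor $\cos t$ in the numerator and bound the denominator by $\pi$. For the upper bound, substitute $\sin t=\sin\psi\sin s$, so that $dt\le\sin\psi\,ds$.

For a measurable set $A\subset\mathbb S$, let $A^\theta$ be the set of points at an angle less than $\theta$ from some point of $A$. The spherical isoperimetric inequality [14] states that, for $0<\psi\le\pi-\theta$,
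$$\sigma(A)\ge\operatorname{cap}(\psi)\quad\Longrightarrow\quad\sigma(A^\theta)\ge\operatorname{cap}(\psi+\theta).\tag{3}$$

We also use the Robbins–Siegmund theorem [18]. Suppose that $Z_k,Y_k\ge0$ are adapted and $\mathbb E_kZ_{k+1}\le Z_k-Y_k+c_k$, with $c_k\ge0$ deterministic and summable. Then, almost surely, $Z_k$ has a finite limit and $\sum_kY_k<\infty$.

## 3 Polling frameworks

Except in Section 4.4, all agents use the same finite positive spanning set $D$ at every iteration. Its cosine measure is $\operatorname{cm}(D)=\min_{v\in\mathbb S}\max_{d\in D}v^{\mathrm T}d>0$.

### 3.1 Comparison rules

The *outcome* of a poll is the ranking, with ties, of the values $f(x+\alpha d)$ for $d\in D$ and of the threshold $f(x)-\rho(\alpha)$. A *comparison rule* assigns a probability distribution on the successful directions to every outcome that has any. Each agent draws its direction from this distribution. The rule is *deterministic* if all the distributions are point masses.

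Three standard rules are of this form.

- *Complete polling* selects a successful direction of lowest value, with a fixed way of breaking ties.
- *Fixed-order polling* selects the first successful direction in a fixed list.
- *Random-order polling* selects the first successful direction in a freshly shuffled list. Its choice is uniform among the successful directions.

**Definition 3.1.** A poll set with a rule is *$Q$-reliable* if, under Assumptions 2.1 and 2.2, all iterates converge almost surely to $x^*$ whenever $x_1^*=\dots=x_m^*$. It is *$Q$-stable* if there is a constant $C$ such that, under the same assumptions and for arbitrary local minimizers,
$$\limsup_{k\to\infty}\max_i\|x_i^{(k)}-x^*\|\le C\max_i\|x_i^*-x^*\|\qquad\text{almost surely}.$$
Both properties are required for all networks, starting points and admissible parameters.

Stability implies reliability. We prove lower bounds for the weaker property and upper bounds for the stronger one. The number $p(n,Q)$ is the least size of a set that is $Q$-reliable with some deterministic comparison rule.

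### 3.2 The response of a rule

We call a poll *$\eta$-accurate for $v\in\mathbb S$* if, for some $\tau>0$,
$$|f(x)-f(x+\alpha d)-\tau v^{\mathrm T}d|\le\eta\tau\quad\text{for all }d\in D,\qquad\rho(\alpha)\le\eta\tau.$$
In such a poll,
$$v^{\mathrm T}d\ge2\eta\quad\Longrightarrow\quad d\text{ is successful}\quad\Longrightarrow\quad v^{\mathrm T}d>-\eta.\tag{4}$$

Call $v$ *generic* if the numbers $v^{\mathrm T}d$, for $d\in D\cup\{0\}$, are distinct. This excludes finitely many hyperplanes. For generic $v$ and small enough $\eta$, all polls that are $\eta$-accurate for $v$ have the same outcome. Their successful directions are those with $v^{\mathrm T}d>0$.

The *response* $r(v)$ is the expected selected direction for this outcome. The map $r$ is locally constant on the generic set, takes finitely many values, and satisfies
$$\|r(v)\|\le1,\qquad v^{\mathrm T}r(v)>0.\tag{5}$$
For a deterministic rule, it takes at most $|D|$ values.

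Generic vectors $v_1,\dots,v_\ell$ form a *balanced family* if they all lie within an angle $\theta$ of some $y\in\mathbb S$, and $0\in\operatorname{conv}\{r(v_1),\dots,r(v_\ell)\}$.

## 4 Convergence results

### 4.1 General criteria

We begin with a sufficient condition for stability.

**Proposition 4.1.** Let $V$ be a norm that is $C^2$ away from the origin, and let $\eta\in(0,1)$. Suppose that, for all $y,v\in\mathbb S$ with $\angle(y,v)\le\theta+\eta$, every poll that is $\eta$-accurate for $v$ has an expected selected direction $\bar d$ with
$$\nabla V(y)^{\mathrm T}\bar d\ge\eta.$$
Then the poll set and the rule are $Q$-stable.

**Proof.** Let $R=\max_i\|x_i^*-x^*\|$, fix $t>R/\sin\eta$, and set $y^{(k)}=x^*-\bar x^{(k)}$. For large $k$, we have $R+\varepsilon_k\le t\sin\eta$. If also $\|y^{(k)}\|\ge t$, then $w=x_i^*-x_i^{(k)}$ satisfies
$$\angle(w,y^{(k)})\le\eta,\qquad\|w\|\ge t(1-\sin\eta).$$
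Let $g=\nabla f_i(x_i^{(k)})$ and $v=-g/\|g\|$. Strong convexity gives $\|g\|\ge\mu_it(1-\sin\eta)$, and Lemma 2.2 gives $\angle(v,y^{(k)})\le\theta+\eta$.

The Taylor remainder in the poll of agent $i$ is at most $L_i(\alpha_i^{(k)})^2/2$. Hence, beyond a deterministic index, this poll is $\eta$-accurate for $v$, with $\tau=\alpha_i^{(k)}\|g\|$, whenever $\|y^{(k)}\|\ge t$.

Choose $c_1,c_2>0$ with $c_1\|y\|\le V(y)\le c_2\|y\|$, and put $\Psi(y)=\frac12(V(y)-c_2t)_+^2$. By homogeneity, $\nabla V$ and $V\nabla^2V$ are bounded. Thus $\nabla\Psi=(V-c_2t)_+\nabla V$ is Lipschitz, with some constant $L$. It vanishes when $\|y\|\le t$. For large $k$, Lemma 2.1 and the hypothesis now give
$$\mathbb E_k\Psi(y^{(k+1)})\le\Psi(y^{(k)})-\eta\,\alpha_{\min}^{(k)}\sqrt{2\Psi(y^{(k)})}+\frac L2(\alpha_{\max}^{(k)})^2.$$
By the Robbins–Siegmund theorem, $\Psi(y^{(k)})$ converges almost surely, and its limit is zero because $\sum_k\alpha_{\min}^{(k)}=\infty$. Therefore $\limsup_k\|y^{(k)}\|\le c_2t/c_1$. Letting $t$ decrease to $R/\sin\eta$ along a sequence, and using $\varepsilon_k\to0$, proves stability with $C=c_2/(c_1\sin\eta)$. ∎

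The second criterion turns a family of responses into a failing run. Let $v_1,\dots,v_\ell$ be generic and within an angle $\theta$ of $y\in\mathbb S$. Lemma 2.2 provides quadratics $\phi_j(x)=\frac12x^{\mathrm T}H_jx$ with $H_jy=v_j$. They satisfy Assumption 2.1 and share the minimizer $0$.

**Proposition 4.2.** There is $\eta\in(0,1/2)$, depending only on $D$ and this family, with the following property. On any network, give agent $i$ one of the functions, $\phi_{j(i)}$, and admissible stepsizes $\lambda_i\alpha^{(k)}$, where $\lambda_i\ge1$ and $(\alpha^{(k)})$ is deterministic. Suppose that
$$b:=\frac1m\sum_i\lambda_i\,r(v_{j(i)})\qquad\text{satisfies}\qquad\big\|b+\|b\|y\big\|\le\eta\|b\|.$$
If the starting point is $-Ty$, then
$$\|\bar x^{(k)}\|\ge\frac12\Big(T+\|b\|\sum_{l<k}\alpha^{(l)}\Big)\quad\text{for all }k,$$
with probability tending to one as $T\to\infty$. For a deterministic rule, this holds for all large $T$.

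**Proof.** If $t\ge T$ and $\|x+ty\|\le2\eta t$, then
$$\left|\frac{\phi_j(x)-\phi_j(x+\alpha d)}{\alpha t}-v_j^{\mathrm T}d\right|\le\|H_j\|\Big(2\eta+\frac{\alpha}{2T}\Big).$$
The stepsizes and the ratios $\rho(\alpha)/\alpha$ in use are bounded. We can therefore fix $\eta$, depending only on $D$ and the family, so that for all large $T$ every such poll of $\phi_j$ has expected direction $r(v_j)$. We also take $\eta T\ge\sup_k\varepsilon_k$.

Consider the martingale
$$M_k=\frac1m\sum_{l<k}\sum_i\alpha_i^{(l)}\big(d_i^{(l)}-\mathbb E_ld_i^{(l)}\big).$$
By Doob's inequality, $\sup_k\|M_k\|\le\eta T$ with probability at least $1-\sum_l(\alpha_{\max}^{(l)})^2/(\eta T)^2$. For a deterministic rule, $M_k=0$.

Work on this event, and put $S_k=\sum_{l<k}\alpha^{(l)}$ and $t_k=T+\|b\|S_k$. We claim that
$$\bar x^{(k)}=-Ty+S_kb+M_k.$$
This holds for $k=0$. If it holds at $k$, then
$$\|\bar x^{(k)}+t_ky\|\le\eta\|b\|S_k+\eta T=\eta t_k.$$
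Hence $\|x_i^{(k)}+t_ky\|\le2\eta t_k$ and $\mathbb E_kd_i^{(k)}=r(v_{j(i)})$, which gives the claim at $k+1$. The last display also gives $\|\bar x^{(k)}\|\ge t_k/2$. ∎

For a balanced family, we can discard the members with zero weight and rescale the other weights to obtain $b=0$. Thus **a reliable rule has no balanced family**.

These examples also meet the stricter conventions of [2]. The sequence $(\alpha^{(k)})$ is arbitrary and $\lambda_i\ge1$, so the condition $\sum_k\rho(\alpha_{\min}^{(k)})=\infty$ is inherited from it. Requiring equal initial stepsizes only adds a bounded vector to $M_k$.

### 4.2 Analysis of deterministic polling

Fix any comparison rule, possibly randomized. Let $r_1,\dots,r_N$ be the distinct values of its response, and let $G_j=r^{-1}(r_j)$. We will find a balanced family whenever $N$ is small.

By isoperimetry, a set $G_j$ of measure about $1/N$ comes close to most points of the sphere. However, the responses of these large sets need not contain $0$ in their convex hull. We therefore deform the measure until they do, in a way that preserves isoperimetry.

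**Lemma 4.1.** There exist a continuous map $\Phi:\mathbb R^n\to\mathbb R^n$, and for each $a\in\mathbb R^n$ a nonempty index set $J(a)$ and a map $F_a:\mathbb S\to\mathbb S$ that does not increase angles, such that:

(i) $\Phi(a)\in\operatorname{conv}\{r_j:j\in J(a)\}$;

(ii) $\sigma(F_a^{-1}(G_j))>1/(4N)$ for all $j\in J(a)$;

(iii) if $a=tu$ with $u\in\mathbb S$ and $t>2$, every $G_j$ with $j\in J(a)$ has a point within an angle $\delta_t:=\arcsin\frac1{t-1}$ of $u$.

**Proof.** Write $a=tu$ with $t\ge0$ and $u\in\mathbb S$. For $t<1$, let $F_a$ be the identity and set
$$\omega_j(a)=\int_{G_j}\big(1+t\operatorname{sign}(u^{\mathrm T}v)\big)\,d\sigma(v).$$
For $t\ge1$, set
$$F_a(v)=\frac{v'+(t-1)u}{\|v'+(t-1)u\|},\qquad v'=v+\big(|u^{\mathrm T}v|-u^{\mathrm T}v\big)u,\qquad\omega_j(a)=\sigma(F_a^{-1}(G_j)).$$
The map $v\mapsto v'$ folds the sphere onto the hemisphere centered at $u$, so $\|v'+(t-1)u\|\ge1$. Thus $F_a$ is the composition of a fold, a translation and the projection onto the unit ball. All three are nonexpansive, so $F_a$ does not increase angles.

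The preimage of a hyperplane under $F_a$ lies in two affine hyperplanes. Hence $F_a(v)$ is generic for almost every $v$, and dominated convergence shows that $\omega_j$ is continuous on $\{t\ge1\}$. The first formula is continuous on $\{t\le1\}$, and the two formulas agree at $t=1$. In both cases,
$$\sum_j\omega_j(a)=1,\qquad0\le\omega_j(a)\le2\sigma(F_a^{-1}(G_j)).$$

Define
$$J(a)=\Big\{j:\omega_j(a)>\frac1{2N}\Big\},\qquad\Phi(a)=\frac{\sum_j\big(\omega_j(a)-\frac1{2N}\big)_+\,r_j}{\sum_j\big(\omega_j(a)-\frac1{2N}\big)_+}.$$
The denominator is at least $1/2$, so $\Phi$ is continuous, and (i) and (ii) hold. For $t>2$, the image of $F_a$ lies within an angle $\delta_t$ of $u$. Together with (ii), this gives (iii). ∎

**Proposition 4.3.** Suppose that the rule has no balanced family. Then
$$N>\frac12\,e^{-\sqrt{(Qn\log n)/2}}\,\beta^{n-1}\qquad\text{and}\qquad N\ge2(\beta/2)^{n-1}.\tag{6}$$

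**Proof.** *Step 1: a degree argument.* Let $c>0$ be the smallest positive distance from $0$ to the convex hull of a subset of $\{r_1,\dots,r_N\}$. Take $t>2$ with $\delta_t<\min\{c,\theta\}$, and let $u\in\mathbb S$.

By Lemma 4.1(iii) and the absence of balanced families, $0\notin\operatorname{conv}\{r_j:j\in J(tu)\}$. Thus $\|\Phi(tu)\|\ge c$. Also, (5) and Lemma 4.1(iii) give $u^{\mathrm T}r_j>-\delta_t$ for $j\in J(tu)$, and hence $u^{\mathrm T}\Phi(tu)>-c$. Therefore the continuous map
$$u\longmapsto\Phi(tu)/\|\Phi(tu)\|\tag{7}$$
never sends $u$ to $-u$, so it is homotopic to the identity of $\mathbb S$. It follows that (7) is onto, and that $\Phi$ has a zero in the ball of radius $t$.

*Step 2: the first bound.* Suppose that it fails, and let $\delta=\sqrt{2\log n/(n-1)}$. Since $(n-1)\delta\tan\theta\le\sqrt{(Qn\log n)/2}$, we have
$$1<2N\le\big(\beta e^{-\delta\tan\theta}\big)^{n-1}.$$
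The derivative of $-\log\cos$ is at most $\tan\theta$ on $[0,\theta]$. This first gives $\beta\le e^{\theta\tan\theta}$, so that $\delta<\theta$. It then gives $\beta e^{-\delta\tan\theta}\le1/\cos(\theta-\delta)$. By (2),
$$\frac1{4N}\ge\frac12\cos^{n-1}(\theta-\delta)\ge\operatorname{cap}\Big(\frac\pi2-\theta+\delta\Big).$$

Choose $a$ with $\Phi(a)=0$. By Carathéodory's theorem, there is $J\subset J(a)$ with $|J|\le n+1$ and $0\in\operatorname{conv}\{r_j:j\in J\}$. For $j\in J$, let $A_j=F_a^{-1}(G_j)$. Lemma 4.1(ii), (3) and (2) give
$$\sigma(\mathbb S\setminus A_j^\theta)\le\operatorname{cap}\Big(\frac\pi2-\delta\Big)\le\frac12e^{-(n-1)\delta^2/2}=\frac1{2n}.$$
Since $(n+1)/(2n)<1$, some point $y_0$ belongs to every $A_j^\theta$ with $j\in J$. Choose $w_j\in A_j$ with $\angle(y_0,w_j)<\theta$. The points $F_a(w_j)\in G_j$ lie within an angle $\theta$ of $F_a(y_0)$. They form a balanced family, a contradiction.

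*Step 3: the second bound.* Property (5) gives $N\ge2$, which settles the case $\beta\le2$. Assume $\beta>2$, so that $\theta>\pi/3$, and fix $j$. Since (7) is onto, there is $u$ such that $\Phi(tu)$ is a negative multiple of $r_j$. Thus
$$0\in\operatorname{conv}\big(\{r_j\}\cup\{r_l:l\in J(tu)\}\big).$$
If some $v\in G_j$ had $\angle(v,u)\le2(\theta-\delta_t)$, then $v$ and the points from Lemma 4.1(iii) would form a balanced family around the midpoint of the arc from $u$ to $v$. Hence $G_j$ lies in the cap of radius $\pi-2\theta+2\delta_t$ centered at $-u$. Letting $t\to\infty$ gives
$$\sigma(G_j)\le\operatorname{cap}(\pi-2\theta)\le\frac12\sin^{n-1}(2\theta)\le\frac12(2/\beta)^{n-1}.$$
Summing over $j$ completes the proof. ∎

In particular, no finite poll set is reliable for all $Q$, even with a randomized comparison rule. For the matching upper bound, we use the cosine measure.

**Lemma 4.2.** If $\operatorname{cm}(D)>\sin\theta$, then complete polling on $D$ is $Q$-stable.

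**Proof.** Let $\kappa=\operatorname{cm}(D)$ and $2\eta<\kappa$. By (4), a poll that is $\eta$-accurate for $v$ has a successful direction. The best direction $d$ satisfies $v^{\mathrm T}d\ge\kappa-2\eta$. If $\angle(y,v)\le\theta+\eta$, then
$$\angle(y,d)\le\theta+\eta+\arccos(\kappa-2\eta).$$
As $\eta\to0$, the right side tends to $\theta+\arccos\kappa<\pi/2$. Proposition 4.1 therefore applies with $V=\|\cdot\|$ and small $\eta$. ∎

**Theorem 4.1.** For all $n\ge2$ and $Q>1$,
$$\max\Big\{\tfrac12e^{-\sqrt{(Qn\log n)/2}},\ 2^{2-n}\Big\}\,\beta^{n-1}\ \le\ p(n,Q)\ \le\ 9n^2\log(7n\sqrt Q)\,\beta^{n-1}.$$
The upper bound is achieved by a set on which complete polling is $Q$-stable. In particular, $p(n,Q)=\beta^{\,n+o(n)}$ for every fixed $Q>1$.

**Proof.** A deterministic rule has $N\le|D|$, so the lower bound follows from Propositions 4.2 and 4.3.

For the upper bound, we use the usual random covering argument. Let $\psi=\pi/2-\theta\ge Q^{-1/2}$ and $h=\psi/(2n)$. Take a maximal subset of $\mathbb S$ with pairwise angles at least $h$. Its points are at distance at least $2h/\pi$ from each other, so comparison of volumes bounds their number by $(1+\pi/h)^n\le(7n\sqrt Q)^n$.

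Consider the caps of radius $\psi-2h=(1-1/n)\psi$ around these points. By (2) and concavity of the sine, each has measure at least
$$\frac{(1-1/n)^{n-1}\sin^{n-1}\psi}{\pi(n-1)}\ge\frac{\beta^{1-n}}{e\pi(n-1)}.$$
Draw $\lfloor9n^2\log(7n\sqrt Q)\beta^{n-1}\rfloor$ independent uniform directions. This number exceeds $e\pi n(n-1)\log(7n\sqrt Q)\beta^{n-1}$, so a union bound shows that, with positive probability, every cap contains a direction. Every unit vector is then within an angle $\psi-h$ of $D$. Thus $\operatorname{cm}(D)>\cos\psi=\sin\theta$, and Lemma 4.2 applies. ∎

The general lower bound lets the stepsizes of different agents differ by constant factors. The next result removes this freedom in two main cases.

**Theorem 4.2.** Suppose that all agents use the same deterministic stepsizes.

(i) If $D=-D$ and $|D|<2\beta^{n-1}$, then complete polling fails to reach the minimizer on an instance with two agents.

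(ii) Suppose that any $n$ directions of $D$ are linearly independent, and that $|D|$ is below the lower bound of Theorem 4.1. Then, for every deterministic comparison rule, there is an instance on which all iterates tend to infinity.

Both instances consist of quadratics that satisfy Assumption 2.1 and share their minimizer.

**Proof.** In case (i), $r(-v)=-r(v)$. Some $G_j$ has measure greater than $\frac12\beta^{1-n}\ge\operatorname{cap}(\pi/2-\theta)$. By (3), $\sigma(G_j^\theta)>1/2$, so $G_j^\theta$ contains two opposite points $y$ and $-y$. Choose $v,v'\in G_j$ within an angle $\theta$ of $y$ and $-y$, respectively. Then $v$ and $-v'$ are within an angle $\theta$ of $y$ and have opposite responses. Apply Proposition 4.2 with $\lambda_1=\lambda_2=1$.

In case (ii), Proposition 4.3 gives a balanced family around some $y$. A vanishing positive combination of its responses involves at least $n+1$ distinct directions. These directions span $\mathbb R^n$, and therefore span it positively. Write $-y$ as a nonnegative combination of them, approximate the coefficients by nonnegative rationals, and clear denominators. Use the resulting integers as the numbers of agents holding each $\phi_j$. For a close enough approximation, Proposition 4.2 applies with all $\lambda_i=1$ and $b\ne0$. ∎

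For example, when $n=30$ and $Q=100$, complete polling on a symmetric set needs more than $10^{20}$ directions, even for two agents.

### 4.3 Analysis of random-order polling

Under random-order polling, the response is an average of directions, so a small set can have exponentially many responses. Let $D=\{\pm u_1,\dots,\pm u_q\}$. In a poll with $\ell\le2q$ successful directions, the expected selected direction satisfies
$$\ell\,\bar d=\sum_js_ju_j,\qquad s_j\in\{-1,0,1\}.\tag{8}$$
If the poll is $\eta$-accurate for $v$, then (4) gives $s_j=\operatorname{sign}(u_j^{\mathrm T}v)$ whenever $|u_j^{\mathrm T}v|\ge2\eta$.

We need these sums to point roughly along $v$. This is the sign-product embedding property from one-bit sensing [5, 17], and we include a proof for unit directions. Let $\gamma_n=\int|u^{\mathrm T}e_1|\,d\sigma(u)$. The second moment of $u^{\mathrm T}e_1$ is $1/n$ and its fourth moment is at most $3/n^2$, so Hölder's inequality gives $\gamma_n\ge1/\sqrt{3n}$.

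**Lemma 4.3.** Let $u_1,\dots,u_q$ be independent and uniform on $\mathbb S$, with $q\ge n$. With the convention $\operatorname{sign}(0)=1$, the quantity
$$\Delta=\sup_{v\in\mathbb S}\Big\|\frac1q\sum_j\operatorname{sign}(u_j^{\mathrm T}v)u_j-\gamma_nv\Big\|$$
satisfies $\mathbb E\Delta\le C/\sqrt q$ for an absolute constant $C$.

**Proof.** The value of $C$ may change from line to line. Let $U$ be the matrix with rows $u_j^{\mathrm T}$, and let $\xi$ be a vector of independent uniform signs. We use three facts from [19, Chapters 4 and 8].

- $\mathbb E\|U\|\le C\sqrt{q/n}$.
- For $0<\epsilon<1$ and any probability measure $P$ on $\mathbb R^n$, the indicators of halfspaces have an $\epsilon$-net in $L^2(P)$ of size at most $(2/\epsilon)^{Cn}$.
- If $\mathcal A\subset\mathbb R^q$ is bounded with Euclidean covering numbers $\mathcal N(\epsilon)$, then $\mathbb E\sup_{a\in\mathcal A}\xi^{\mathrm T}a\le C\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$.

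Each summand $\operatorname{sign}(u_j^{\mathrm T}v)u_j$ has mean $\gamma_nv$. Symmetrization therefore gives
$$\mathbb E\Delta\le\frac2q\,\mathbb E\sup_{a\in\mathcal A}\xi^{\mathrm T}a,\qquad\mathcal A=\Big\{\big(\operatorname{sign}(u_j^{\mathrm T}v)\,u_j^{\mathrm T}y\big)_j:\ v,y\in\mathbb S\Big\}.$$
Condition on $U$. The set $\mathcal A$ lies in the ball of radius $\|U\|$. Take an $\epsilon$-net of at most $(3/\epsilon)^n$ vectors $y\in\mathbb S$. For each one with $Uy\ne0$, apply the second fact to the measure that gives $u_j$ mass proportional to $(u_j^{\mathrm T}y)^2$. This covers $\mathcal A$ by $(3/\epsilon)^{Cn}$ balls of radius $3\epsilon\|U\|$. The third fact bounds the conditional expectation of the supremum by $C\sqrt n\,\|U\|$, and the first fact concludes. ∎

**Theorem 4.3.** There is an absolute constant $C$ such that, for all $n\ge2$ and $Q>1$, random-order polling is $Q$-stable on some fixed set of at most $CnQ$ directions. Conversely, if it is $Q$-reliable on $D$, then $|D|\ge(n-1)\sqrt Q/(4e)$.

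**Proof.** By Lemma 4.3, we can choose $q=O(nQ)$ vectors, any $n$ of them linearly independent, such that
$$\Delta\le\frac1{2\sqrt{3nQ}}\le\frac12\gamma_n\cos\theta.$$
Let $D=\{\pm u_1,\dots,\pm u_q\}$. Suppose that the hypothesis of Proposition 4.1, with $V=\|\cdot\|$, fails for every $\eta$. Let $\eta\to0$ in (8) and pass to a subsequence. We obtain $y,v\in\mathbb S$ and $s\in\{-1,0,1\}^q$ with
$$\angle(y,v)\le\theta,\qquad y^{\mathrm T}\sum_js_ju_j\le0,\qquad s_j=\operatorname{sign}(u_j^{\mathrm T}v)\ \text{ whenever }u_j^{\mathrm T}v\ne0.$$
The vectors $u_j$ orthogonal to $v$ are linearly independent. Thus every pattern of signs on those indices occurs at points arbitrarily close to $v$. Since $s$ is a convex combination of these patterns,
$$\Big\|\frac1q\sum_js_ju_j-\gamma_nv\Big\|\le\Delta.$$
Hence $\frac1qy^{\mathrm T}\sum_js_ju_j\ge\gamma_n\cos\theta-\Delta>0$, a contradiction.

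For the converse, the response depends only on the signs of $v^{\mathrm T}d$ for $d\in D$. The classical count of the regions cut out by $|D|$ hyperplanes through the origin [6] gives
$$N\le2\sum_{l=0}^{n-1}\binom{|D|-1}{l}\le2\Big(\frac{e|D|}{n-1}\Big)^{n-1}.$$
The second bound in (6) yields $e|D|/(n-1)\ge\beta/2\ge\sqrt Q/4$. ∎

### 4.4 Analysis of redrawn directions

We now let each agent poll $\{u,-u\}$, with $u$ drawn uniformly from $\mathbb S$ at every iteration, as in the centralized methods of [3, 10]. We assume only convexity, so the gradients may be small far from a common minimizer, and the polls need not be accurate. The next lemma handles this.

**Lemma 4.4.** Let $f:\mathbb R^n\to\mathbb R$ be convex and let $z$ minimize $f$. For every $x$ and every $\alpha>0$, the expected selected direction satisfies $(z-x)^{\mathrm T}\bar d\ge-2\alpha$.

**Proof.** Let $K=\{w:f(w)\le f(x)-\rho(\alpha)\}$ and $A=\{u\in\mathbb S:x+\alpha u\in K\}$. Since $K$ is convex and $x\notin K$, at most one of $u$ and $-u$ is successful. Thus $\bar d=2\int_Au\,d\sigma(u)$, and we may assume $\sigma(A)>0$. Then $z\in K$.

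Let $B$ be the closed ball of radius $\alpha$ around $x$. Apply the divergence theorem to $w\mapsto w-z$ on the convex body $K\cap B$. The flux through the part of the boundary that lies inside $B$ is nonnegative, because $z\in K$. Since $\partial B$ has area $n\operatorname{vol}(B)/\alpha$, we get
$$\frac{n\operatorname{vol}(B)}{\alpha}\int_A(x+\alpha u-z)^{\mathrm T}u\,d\sigma(u)\le n\operatorname{vol}(K\cap B)\le n\operatorname{vol}(B).$$
Therefore $\int_A(x-z)^{\mathrm T}u\,d\sigma(u)\le\alpha$. ∎

**Theorem 4.4.** Let each $f_i$ be convex and continuously differentiable, and suppose that $X^*=\bigcap_i\operatorname{argmin}f_i$ is nonempty. With redrawn directions, almost surely, all iterates converge to the same point of $X^*$.

**Proof.** Fix $z\in X^*$ and set
$$P_i^{(k)}=(z-x_i^{(k)})^{\mathrm T}\mathbb E_kd_i^{(k)}+2\alpha_i^{(k)},$$
which is nonnegative by Lemma 4.4. Lemma 2.1 gives
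$$\mathbb E_k\|\bar x^{(k+1)}-z\|^2\le\|\bar x^{(k)}-z\|^2-\frac{2\alpha_{\min}^{(k)}}m\sum_iP_i^{(k)}+5(\alpha_{\max}^{(k)})^2+2\alpha_{\max}^{(k)}\varepsilon_k.$$
The last two terms are summable. By the Robbins–Siegmund theorem, almost surely $\|\bar x^{(k)}-z\|$ converges and $\liminf_k\sum_iP_i^{(k)}=0$. Applying this to a countable dense subset of $X^*$ shows that, almost surely, the distance from $\bar x^{(k)}$ to every point of $X^*$ converges.

Take a subsequence along which $\sum_iP_i^{(k)}\to0$ and $\bar x^{(k)}\to x^\infty$. Suppose that $g=\nabla f_i(x^\infty)\ne0$ for some $i$. Along this subsequence, a direction $u$ is eventually successful for agent $i$ if $g^{\mathrm T}u<0$, and eventually unsuccessful if $g^{\mathrm T}u>0$. Dominated convergence gives $\mathbb E_kd_i^{(k)}\to-\gamma_ng/\|g\|$. By convexity,
$$P_i^{(k)}\to\gamma_n\frac{g^{\mathrm T}(x^\infty-z)}{\|g\|}\ge\gamma_n\frac{f_i(x^\infty)-f_i(z)}{\|g\|}>0,$$
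a contradiction. Thus $x^\infty\in X^*$. The sequence $\|\bar x^{(k)}-x^\infty\|$ converges and has a subsequence tending to zero. Since $\varepsilon_k\to0$, all iterates tend to $x^\infty$. ∎

The theorem covers the functions $(x_1-1)^2$ and $x_2^2$ in the example of [2], where neither agent can identify the solution alone.

## 5 Results for the coordinate directions

The experiments of [2] use $D_\oplus=\{\pm e_1,\dots,\pm e_n\}$. For this set, the critical condition numbers can be computed exactly. The divergent instance in part (iii) adapts the symmetric example of [4].

**Theorem 5.1.** Let $D=D_\oplus$, and define
$$Q_n=\frac{\sqrt n+1}{\sqrt n-1},\qquad Q_n'=\Big(\frac{\sqrt{n-1}+1}{\sqrt{n-1}-1}\Big)^2\quad(\text{the latter for }n\ge3).$$

(i) Fixed-order polling is not $Q$-reliable for any order and any $Q>1$.

(ii) Complete polling is $Q$-stable if $Q<Q_n$, and is not $Q$-reliable if $Q>Q_n$.

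(iii) Let $n\ge3$. Under complete polling, the iterates are always bounded if $Q<Q_n'$. If $Q>Q_n'$, they can tend to infinity with $n$ agents that share a minimizer.

(iv) Random-order polling is $Q$-stable if $Q<3+2\sqrt2$, and is not $Q$-reliable if $Q>3+2\sqrt2$.

All these failures occur with equal stepsizes. Those in (i), (ii) and (iv) need only two agents.

**Proof.** Each negative statement follows from Proposition 4.2 with all $\lambda_i=1$, once the family is given.

(i) Read the list until two opposite directions $\pm e_j$ have both appeared. No two of the other directions read so far are opposite. Hence there is $y\in\mathbb S$ with $y_j=0$ and $y^{\mathrm T}d<0$ for all those directions $d$. Generic vectors near $y$ have response $e_j$ or $-e_j$, according to the sign of their $j$th entry. Take one of each.

(ii) We have $\operatorname{cm}(D_\oplus)=1/\sqrt n$, and $Q<Q_n$ means $\sin\theta<1/\sqrt n$. Stability follows from Lemma 4.2. Conversely, the vectors $(\pm1,1,\dots,1)/\sqrt n$ make an angle $\arcsin(1/\sqrt n)$ with $y=(0,1,\dots,1)/\sqrt{n-1}$. They have arbitrarily small generic perturbations with responses $\pm e_1$.

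(iii) The inequality $Q>Q_n'$ means $\cos\theta<1-2/n$. Let $y=\mathbf 1/\sqrt n$. Each vector $(\mathbf 1-2e_j)/\sqrt n$ has inner product $1-2/n$ with $y$, and has arbitrarily small generic perturbations with response $-e_j$. These give $b=-\mathbf 1/n$, so the iterates tend to infinity.

Now assume $\cos\theta>1-2/n$. Let $y^{(k)}=-\bar x^{(k)}$ and $\bar\alpha=\sup_k\alpha_{\max}^{(k)}$. We claim that, for some $T\ge2\bar\alpha$, no agent selects $-\operatorname{sign}(y_j^{(k)})e_j$ when
$$\|y^{(k)}\|_\infty\ge T\qquad\text{and}\qquad|y_j^{(k)}|\ge\|y^{(k)}\|_\infty-\bar\alpha.$$
Otherwise, there is a sequence of such selections with a fixed agent, a fixed $j$, and $\|y^{(k)}\|\to\infty$. The gradient norms tend to infinity, so these polls become arbitrarily accurate. Let $y$ and $v$ be limits, along a subsequence, of the normalized vectors $y^{(k)}$ and the normalized negative gradients. Then $\angle(y,v)\le\theta$, $|y_j|=\|y\|_\infty$, and $-\operatorname{sign}(y_j)v_j=\|v\|_\infty$. Both maximum norms are at least $1/\sqrt n$, so
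$$\cos\theta\le y^{\mathrm T}v\le-|y_j||v_j|+\sqrt{(1-y_j^2)(1-v_j^2)}\le1-\frac2n,$$
a contradiction. Each coordinate moves by at most $\bar\alpha$ per iteration, so the claim gives $\|y^{(k+1)}\|_\infty\le\max\{\|y^{(k)}\|_\infty,\,T+\bar\alpha\}$. With Lemma 2.1, the iterates are bounded.

(iv) The value $Q=3+2\sqrt2$ corresponds to $\theta=\pi/4$. For $\theta<\pi/4$, we apply Proposition 4.1 with $V=\|\cdot\|_3$, whose gradient has entries $y_j|y_j|/\|y\|_3^2$.

Let $y,v\in\mathbb S$ satisfy $\angle(y,v)\le\theta+\eta$. Take $s$ from (8), for a poll that is $\eta$-accurate for $v$. Let $I=\{j:s_jy_j>0\}$, and let $y_I$ be the restriction of $y$ to $I$. For $j\notin I$, we have $v_jy_j\le2\eta|y_j|$. Therefore
$$\cos(\theta+\eta)\le v^{\mathrm T}y\le\|y_I\|+2\eta\sqrt n.$$
For small $\eta$, it follows that
$$\sum_js_jy_j|y_j|\ge2\|y_I\|^2-1\ge\tfrac12\cos2\theta>0.$$
Since $\|y\|_3\le1$ and at most $2n$ directions are successful, $\nabla V(y)^{\mathrm T}\bar d\ge\cos(2\theta)/(4n)$. This is at least $\eta$ when $\eta$ is small.

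For $\theta>\pi/4$, take $y=(e_1-e_2)/\sqrt2$. Choose a generic vector near $e_1$ with all entries positive, and one near $-e_2$ with all entries negative. Their responses are $\mathbf 1/n$ and $-\mathbf 1/n$. ∎

The table evaluates these thresholds in dimensions covered by the experiments of [2].

| $n$ | Fixed order: reliability | Complete: reliability | Complete: boundedness | Random order: reliability |
|---|---|---|---|---|
| 5 | 1 | 2.62 | 9.00 | 5.83 |
| 10 | 1 | 1.92 | 4.00 | 5.83 |
| 15 | 1 | 1.70 | 2.99 | 5.83 |
| 30 | 1 | 1.45 | 2.12 | 5.83 |

For instance, when $n=10$ and $Q=5$, there is a problem on which selecting the best direction sends every agent to infinity. On the same problem, selecting a random successful direction converges almost surely.

## 6 Conclusion

For DDS-F, the choice among successful directions determines how large the poll set must be. Deterministic comparison rules need $\big((Q+1)/(2\sqrt Q)\big)^{n+o(n)}$ directions, random-order polling needs a number linear in $n$, and two redrawn directions suffice for convex problems with a common minimizer.

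Our lower bounds concern a fixed poll set shared by all agents, rules without memory, and the stepsizes of Assumption 2.2. They do not cover the adaptive stepsizes without safeguards that are also tested in [2]. We leave open the factor $\sqrt Q$ between the two bounds of Theorem 4.3, and the behavior exactly at the thresholds of Theorem 5.1.
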